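\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathbf R_n}
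\newcommand{\Ror}{\mathbf R_n^{\mathrm{or}}}
\newcommand{\Alg}{\texttt{OrbitElim}}

\title{Lipschitz Bandits with Hidden Symmetry:\\ A Sharp Threshold for Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known symmetry group reduces the regret of a Lipschitz bandit to that of the quotient problem. We determine how much of this reduction survives when the group is hidden. In our model, contexts have dimension $p\ge 0$, arms have dimension $d$, and a symmetry may move $k\le d$ of the arm dimensions. The mean reward and the context distribution are invariant under an unknown compact group of isometries, finite or continuous, of unknown size. Let $d_\star$ be the median of $d$, $p$ and $d+k$. We give one algorithm whose regret after $n$ rounds is, for every group and up to logarithmic factors, at most the bound available when the group is known plus $n^{(d_\star+1)/(d_\star+2)}$. We also prove that $d_\star$ cannot be lowered, for any $p$, $d$ and $k>0$. Thus hidden symmetry is as useful as known symmetry down to quotient dimension $d_\star$, and in general no further. When $k=0$, it is always as useful.

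\medskip
\noindent\textbf{\textit{Keywords---}} Bandit Theory, Hidden Symmetry, Adaptation.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, an agent repeatedly picks an arm, possibly after seeing a context, and observes the reward of that arm only. Its regret is the reward that it loses by not knowing the best arms from the start. Suppose that contexts and arms range over continuous sets of total dimension $q$, and that the mean reward is only assumed to be Lipschitz. The optimal regret after $n$ rounds is then of order $n^{(q+1)/(q+2)}$ \cite{Kleinberg04,LPP10,Slivkins14}, which is nearly linear unless $q$ is small.

Symmetry can reduce this cost without imposing a parametric form. Tran and Tran-Thanh \cite{TT22} showed that a known finite group $G$ acting on $d$-dimensional arms improves the regret by the factor $|G|^{-1/(d+2)}$. A known continuous group improves the exponent itself, because the agent can work in a quotient of lower dimension.

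However, somebody has to supply the group. A scheduler may not know which of its machines are interchangeable. A robot's task may be invariant under rotation about an axis that its sensors do not identify. A reward may depend on a few unknown directions of the context. In supervised learning, one can compare candidate symmetries on the same data. A bandit agent has to pay for the data that would refute a candidate, since these data come from arms that the candidate declares to be bad.

We therefore ask whether one algorithm can do as well, for every group, as an agent who is told the group. Without contexts the answer is no. With contexts it is yes, down to a critical dimension that we determine exactly.

\subsection{Our Contributions}

\begin{enumerate}
\item We extend the invariant Lipschitz bandit of \cite{TT22} to compact groups that act on both contexts and arms. The agent is given neither the group nor any bound on its order or dimension.
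\item We introduce \Alg{}. For all groups simultaneously, its regret is at most a polylogarithmic factor times the known-group bound plus $n^{(d_\star+1)/(d_\star+2)}$, where
\[
d_\star=\operatorname{median}\{d,\ p,\ d+k\}
\]
(Theorem~\ref{thm:upper}). A quotient of dimension $q$ is thus learned at the rate of dimension $\max\{q,d_\star\}$. If the group acts on contexts only, the extra term is never dominant, even with a continuum of arms.
\item We prove that $d_\star$ cannot be replaced by a smaller number, for any $p$, $d$ and $k>0$ (Theorem~\ref{thm:lower}). The proof uses Cantor groups. It also works on tori unless $d<p\le d+k$, by means of the Kakeya maximal inequality over finite fields.
\end{enumerate}

\subsection{Related Works}

Uniform discretization for Lipschitz bandits was analyzed in \cite{Kleinberg04} and extended to contexts in \cite{LPP10,RZ10,Slivkins14}. The gain from a known group has been quantified for Lipschitz bandits \cite{TT22}, Bayesian optimization \cite{BCB24} and kernel regression \cite{TJ23}. Learning the group in regression is studied in \cite{CA24}.

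The closest work on hidden symmetry in bandits is by Tran, Ta, Mandal and Tran-Thanh \cite{TTMT24}. They consider linear rewards and a hidden group of coordinate permutations. Given a restricted family of groups and a bound $d_0$ on the dimension of the fixed subspace, they obtain regret $\tilde O(d_0^{2/3}n^{2/3})$, which improves to order $\sqrt n$ under a separation condition. Context-lumpable bandits \cite{Lee23,LZ26} have finitely many contexts that fall into hidden classes. Ma and Cai \cite{MC25} obtain one-dimensional rates for finitely many arms whose rewards depend on hidden one-dimensional projections of the context. In our problem, the dimension of the reduced problem is itself unknown, and arms form a continuum.

Adapting to an unknown complexity is often impossible in bandits. Without contexts, adaptation to smoothness has a polynomial price \cite{LC18,Hadiji19}. With contexts, Foster, Krishnamurthy and Luo \cite{FKL20} asked whether model selection can be free, and Marinov and Zimmert \cite{MZ21} answered negatively for general policy classes. The general upper bound of \cite{MZ21} matches the oracle at only one level of complexity, chosen in advance. Ours matches it at every level above $d_\star$.

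We borrow several ideas. A squared norm can be estimated faster than the underlying function \cite{BR88}, and \cite{FKL19} used this to select among linear bandit models at an $n^{2/3}$ rate. Our allocation of tests follows Levin's work investment strategy \cite{Goldreich17}. Our finite list of groups comes from a doubling argument of Erd\H{o}s and R\'enyi \cite{ER65}. The lower bound rests on the maximum load of linear hashing \cite{ADMPT99}, whose connection with Kakeya estimates is due to Dhar and Dvir \cite{DD22}.

\subsection{Outline}

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:alg} presents the algorithm and its regret bound, and Section~\ref{sec:lower} presents the lower bound. Section~\ref{sec:conclusion} discusses limitations. The proofs and some examples are in the appendix.

\section{Preliminary and Problem Setup}\label{sec:setup}

\subsection{Preliminary}

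\paragraph{Regular spaces and cells.}
Fix $C_0\ge1$. A \emph{regular space of dimension $p\ge0$} is a compact metric space of diameter at most $1$, with a Borel probability measure $\lambda$ such that all closed balls satisfy
\[
C_0^{-1}r^p\le\lambda(\Ball(c,r))\le C_0r^p\qquad(0<r\le1).
\]
Convex bodies, spheres and tori are regular after rescaling, and finite sets are regular of dimension $0$. Products carry the maximum metric and the product measure. We write $\dist$ and $\lambda$ on every space.

A number is \emph{dyadic} if it belongs to $\{1,\frac12,\frac14,\dots\}$. By the construction of dyadic cubes \cite{Christ90,HK12}, a regular space has nested Borel partitions, one for each dyadic $\eps$, into \emph{cells} of diameter at most $\eps$ and measure of order $\eps^p$. At $\eps=1$ we take a single cell. By comparing volumes, each point is within distance $\eps$ of $O(1)$ cells, and the $\eps$-neighborhood of a cell has measure $O(\eps^p)$.

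\paragraph{Groups of isometries.}
Let $\cC,\cA,\cB$ be regular spaces of dimensions $p,k,l$. Contexts lie in $\cC$. Arms are pairs $x=(a,b)\in\cX=\cA\times\cB$, so they have dimension $d=k+l$. A symmetry may move $a$, but it fixes $b$. Any of the three spaces may be a single point.

Put $\cZ=\cC\times\cA$. Let $\Gamma$ be a compact group of maps $g(c,a)=(gc,ga)$ whose two components are measure-preserving isometries. It carries the bi-invariant metric $\sup_z\dist(gz,hz)$. We assume that $\Gamma$ can be covered by $(2/r)^{C_0}$ balls of radius $r$, for every $r\le1$. For a suitable $C_0$, this holds for every group of Euclidean isometries of bounded sets, so $\Gamma$ can be the full symmetry group.

For a closed subgroup $H\le\Gamma$, let $N_\eps(H)$ be the least number of balls of radius $\eps$ whose $H$-translates cover $\cZ$. This is the covering number of $\cZ/H$.

Constants $C,C_1,\dots$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p,k,l,C_0$. Norms and inner products of functions are those of $L^2(\cZ,\lambda)$.

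\subsection{Problem formulation}

In round $t\le n$, the agent sees a context $c_t$ and plays an arm $x_t=(a_t,b_t)$. It receives a reward $Y_t\in[0,1]$, drawn independently from a distribution that depends only on $(c_t,x_t)$ and has mean $f(c_t,x_t)$. The regret is
\[
\Reg=\E\sum_{t=1}^n\Delta(c_t,x_t),\qquad \Delta(c,x)=\max_{x'}f(c,x')-f(c,x).
\]

\begin{assumption}[Lipschitz continuity]\label{as:lip}
The function $f$ is $1$-Lipschitz on $\cC\times\cX$.
\end{assumption}

\begin{assumption}[Contexts]\label{as:ctx}
Contexts are i.i.d.\ with an unknown density $\rho$ with respect to $\lambda$, and $C_0^{-1}\le\rho\le C_0$.
\end{assumption}

\begin{assumption}[Hidden symmetry]\label{as:inv}
There is a closed subgroup $G\le\Gamma$ such that $\rho(gc)=\rho(c)$ and $f(gc,ga,b)=f(c,a,b)$ for all $g\in G$.
\end{assumption}

The agent knows $n$, the three spaces, $C_0$ and $\Gamma$. It knows nothing about $G$, which may be trivial. The model of \cite{TT22} is the case where $\cC$ and $\cB$ are points and $G$ is finite and known.

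An agent who knows $G$ can split $\cC\times\cX$ into $O(\eps^{-l}N_\eps(G))$ classes on which $f$ varies by $O(\eps)$, and run UCB on the classes. Up to logarithms, its regret is at most
\begin{equation}\label{eq:oracle}
\Ror(G)=\inf_{0<\eps\le1}\Big\{n\eps+\sqrt{n\,\eps^{-l}N_\eps(G)}\Big\}.
\end{equation}
This \emph{oracle bound} is our benchmark. We say that $G$ has \emph{quotient dimension at most $q$} if $\eps^{-l}N_\eps(G)\le C_G\,\eps^{-q}$ for some number $C_G$ and all $\eps\le1$. In that case \eqref{eq:oracle} gives $n^{(q+1)/(q+2)}$, the usual minimax rate in dimension $q$. Finally, define the \emph{critical dimension}
\[
d_\star=\max\{d,\min\{p,d+k\}\}=\operatorname{median}\{d,p,d+k\}.
\]

\subsection{A warm-up: checking a symmetry versus learning it}

\paragraph{Where the threshold comes from.}
The following count is intuition only. At resolution $\eps$, there are $P\asymp\eps^{-p}$ contexts, $A\asymp\eps^{-k}$ values of $a$, and $B\asymp\eps^{-l}$ values of $b$. If $G$ leaves $N$ classes of pairs $(c,a)$, then learning takes $BN\eps^{-2}$ rounds. An agent that has guessed too large a group must notice, in fewer rounds than that, that it misjudges one arm per context.

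The agent has to try every arm, which requires $BN\ge AB$. If also $BN\ge P$, each context returns $\eps^{-2}$ times, and the agent can evaluate $AB$ random context--arm pairs accurately. If $BN\ll P$, no pair can be evaluated accurately. The only evidence is then a weak correlation between rewards in the same class, and detecting it takes about $AB\sqrt N\eps^{-2}$ rounds. This is cheaper than learning when $BN\ge A^2B$. With $BN=\eps^{-q}$, we need $q\ge d$ together with either $q\ge p$ or $q\ge d+k$. This is the condition $q\ge d_\star$.

\paragraph{Difficulties.}
First, there is a continuum of candidate groups. Second, a mesh on the quotient errs by $\eps$ on every arm, even for the true group. In squared norm, this hides an error of size $\eps$ on one arm per context, so comparing discretized models does not suffice. Third, the agent can only afford to explore near-optimal arms, and the region that it explores need not be invariant.

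\section{\Alg{} algorithm and regret analysis}\label{sec:alg}

\subsection{Projections induced by the group action}

The first difficulty is mild, since a short list of groups approximates all the others.

\begin{lemma}\label{lem:net}
There is a list $\cL$ of closed subgroups of $\Gamma$, with $\log|\cL|\lesssim\log^2n$, such that every closed subgroup is within Hausdorff distance $n^{-2}$ of a member of $\cL$.
\end{lemma}

Let $H_*\in\cL$ be such a member for the hidden group $G$.

For the second difficulty, we smooth the reward in a way that preserves every symmetry exactly. Fix a dyadic $\eps$. For $z=(c,a)$ and $z'=(c',a')$, let $\kappa(z,z')$ be proportional to $(\eps-\dist(c,c'))_+(\eps-\dist(a,a'))_+$, normalized to have integral $1$ in $z'$. Define
\[
Kv(z)=\int\kappa(z,z')v(z')\,d\lambda(z'),\qquad u_b=K\big(\rho f(\cdot,\cdot,b)\big).
\]
Regularity gives
\begin{equation}\label{eq:kernel}
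\kappa(z,z')\lesssim\eps^{-p-k}\one\{\dist(z,z')\le\eps\},\qquad
\|\kappa(z,\cdot)-\kappa(\tilde z,\cdot)\|_{L^1}\lesssim\dist(z,\tilde z)/\eps .
\end{equation}
Hence $\|K\|\lesssim1$ by Schur's test, and $u_b$ is $O(1/\eps)$-Lipschitz. Since $K$ commutes with $\Gamma$, the function $u_b$ is $G$-invariant.

For the third difficulty, we average over the part of each orbit that we can explore. For a Borel set $E\subseteq\cZ$ and a closed subgroup $H$ with Haar probability measure $dh$, define
\[
\Pi_{H,E}\,v(z)=\one_E(z)\,\frac{\int\one_E(hz)v(hz)\,dh}{\int\one_E(hz)\,dh}.
\]
This is the conditional expectation under $\lambda|_E$ given the $H$-invariant sets, extended by zero outside $E$. It is therefore an orthogonal projection on $L^2(\cZ)$. Its rank is usually infinite, but after smoothing it behaves like a projection of rank $N_\eps(H)$.

\begin{lemma}\label{lem:hs}
For all $H$ and $E$, the Hilbert--Schmidt norm satisfies $\|\Pi_{H,E}K\|_{\mathrm{HS}}^2\lesssim N_\eps(H)$.
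\end{lemma}

Both lemmas are proved in Appendix~\ref{app:group}.

\subsection{\Alg{}: elimination with tested symmetries}

The algorithm keeps a dyadic guess $\beta$ for the achievable regret per round. The first guess $\beta_0$ is the smallest dyadic number that is at least $n^{-1/(d_\star+2)}$. For each guess, the algorithm shrinks an \emph{active set} $\cS\subseteq\cC\times\cX$ through the scales $\eps=1,\frac12,\dots,\beta$.

Fix $\beta$ and $\eps$, and let $P,A,B$ be the numbers of cells of $\cC,\cA,\cB$. Represent each cell of $\cB$ by one of its points, called a \emph{block}. A \emph{box} $e$ is a product of cells of the three spaces. We write $Z_e\subseteq\cZ$ for the product of its first two factors and $b(e)$ for its block, and we say that $e$ lies \emph{above} its context cell. Let $[v]_e$ be the average of $v$ over $Z_e$. The aim at scale $\eps$ is to estimate
\[
\bar u(e)=[u_{b(e)}]_e
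\]
for the active boxes. Put $m=\lceil n\beta/\eps\rceil$ and $L=\lceil C\log^2n\rceil$, with $C$ large. The constants $C_1,C_2,C_3$ below are also sufficiently large.

\paragraph{Probes.}
Given a set of active boxes, let $E_b$ be the union of the sets $Z_e$ over its boxes with block $b$. Let $E_b^+$ be the $\eps$-neighborhood of $E_b$. A \emph{probe} of these boxes with intensity $w$ lasts $m$ rounds. In each round, the agent draws $(a_t,b_t)$ from the sub-probability measure with density $w\one\{(c_t,a)\in E_b^+\}$, relative to $\lambda$ on $\cA$ and counting measure on blocks. With the remaining probability, it plays any active arm and discards the round. The output is
\[
\hat u_b=\frac1{mw}\sum_{t\text{ kept},\ b_t=b}Y_t\,\kappa\big(\cdot,(c_t,a_t)\big).
\]
The rounds are independent, $\rho\le C_0$, and $\kappa(z,\cdot)$ is supported in $E_b^+$ for $z\in E_b$. Therefore
\begin{equation}\label{eq:probe}
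\E\hat u_b=u_b\ \text{ on }E_b,\qquad
\Var\langle v,\hat u_b\rangle\le\frac{C_0}{mw}\|K^*v\|^2\quad\text{for all }v.
\end{equation}
If at most $s$ of the boxes lie above each context cell, the intensity $w=A/(C_1s)$ is feasible. If the boxes use only a set $\cJ$ of blocks, the intensity $w=1/|\cJ|$ is feasible.

\paragraph{Fitting all candidates at once.}
Let $\cU$ be a set of active boxes with at most $s$ above each context cell. Write $\Pi_{H,b}=\Pi_{H,E_b}$ for its regions $E_b$. Run $L$ probes of $\cU$ with $w=A/(C_1s)$. For $H\in\cL$ and $e\in\cU$ with block $b$, let $\hat u_H(e)$ be the median of $[\Pi_{H,b}\hat u_b]_e$ over the probes. We say that $H$ \emph{resolves} $e$ if
\[
V_H(e):=\frac{C_0\|K^*\Pi_{H,b}\one_{Z_e}\|^2}{mw\,\lambda(Z_e)^2}\le\frac{\eps^2}4 .
\]
We call $H$ \emph{affordable} if $BN_\eps(H)\le n\beta^2$. The fit is followed by one of two tests.

\paragraph{The spot test, used if $p\le d+k$.}
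Let $r=\lceil AB\eps/(P\beta)\rceil$, and repeat the following $L$ times. Above each context cell that has boxes in $\cU$, draw $r$ of them independently and uniformly. Run $L$ probes of the drawn boxes with $w=A/(C_1r)$, and let $\tilde u(e)$ be the median of $[\hat u_{b(e)}]_e$. Reject $H$ if it resolves a drawn box $e$ with $|\hat u_H(e)-\tilde u(e)|>C_2\eps$.

\paragraph{The energy test, used if $p>d+k$.}
For each integer $j$ with $1\le2^j\le B$, repeat the following $L$ times. Draw a uniformly random set $\cJ$ of $\lceil B2^{-j}\rceil$ blocks. Run $L$ pairs of probes of the boxes of $\cU$ in these blocks, with $w=1/|\cJ|$. For $b\in\cJ$ and $H,H'\in\cL$, let $T_b(H,H')$ be the median over the pairs $(\hat u_b,\hat u_b')$ of
\[
\big\langle\hat u_b,(\Pi_{H',b}-\Pi_{H,b})\hat u_b'\big\rangle .
\]
Reject $H$ if, for some $b\in\cJ$ and some $H'\in\cL$, affordable or not,
\[
T_b(H,H')>C_3\frac{|\cJ|}m\sqrt{N_\eps(H)+N_\eps(H')}.
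\]

Algorithm~\ref{alg} combines these steps. We call one pass of its inner loop a \emph{layer}.

\begin{algorithm}[ht]
\caption{\Alg{} (stop as soon as $n$ rounds have been played)}\label{alg}
\begin{algorithmic}[1]
\State $\beta\gets\beta_0$.
\State $\cS\gets\cC\times\cX$.\label{line:restart}
\For{$\eps=1,\frac12,\dots,\beta$}
\State Let $\cU$ be the set of boxes contained in $\cS$, and set $\mathrm{val}(e)\gets0$ for each of them.
\For{$s=2^{\lceil\log_2(AB)\rceil},\dots,4,2,1$}
\State Fit all candidates on $\cU$ and run the test.
\State Pick an affordable, unrejected $H$. If there is none, set $\beta\gets\min\{2\beta,1\}$ and go to line~\ref{line:restart}.
\State For each $e\in\cU$ resolved by $H$, set $\mathrm{val}(e)\gets\hat u_H(e)$ and delete $e$ from $\cU$.
\State \emph{Abandon} each context cell that has more than $s/2$ boxes left: delete them from $\cU$.
\EndFor
\State Above each context cell, remove from $\cS$ the boxes whose $\mathrm{val}$ is more than $4(C_0+C_2)\eps$ below the largest one.
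\EndFor
\State In the remaining rounds, play any $x_t$ with $(c_t,x_t)\in\cS$.
\end{algorithmic}
\end{algorithm}

For the analysis, let $\eps_*$ be the smallest dyadic $\eps\ge\beta_0$ such that $BN_\eps(H_*)\le n\eps^2$, where $B$ is taken at scale $\eps$. It exists because $\eps=1$ qualifies.

\begin{lemma}\label{lem:layer}
Let $n$ exceed a constant. Given the past, each layer has the following properties with probability at least $1-n^{-2}$.
\begin{enumerate}
\item[(i)] Every affordable $H$ leaves more than $s/2$ unresolved boxes above at most $O(P\beta/\eps)$ context cells.
\item[(ii)] $H_*$ is not rejected.
\item[(iii)] Suppose $\beta\le\eps_*\le\eps$, and let $H$ be affordable and unrejected. Then $|\hat u_H(e)-\bar u(e)|\le2C_2\eps$ for all boxes that $H$ resolves, except above $O(P(\eps_*/\eps)\log n)$ context cells.
\end{enumerate}
\end{lemma}

Part (iii) holds even when the guess $\beta$ is far too small. A false symmetry may then survive, but it can only cause errors whose cost is within the oracle bound of the true group, plus the additive term below. The algorithm never needs to identify $G$.

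\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:lip}--\ref{as:inv}, for every $n\ge2$ and every closed $G\le\Gamma$, the regret of \Alg{} satisfies
\[
\Reg\le C\log^7(n)\Big(\Ror(G)+n^{\frac{d_\star+1}{d_\star+2}}\Big).
\]
The constant $C$ does not depend on $G$.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. If $k=0$, then $d_\star=l$. Also, $N_\eps(G)\ge1$ gives $\Ror(G)\ge n^{(l+1)/(l+2)}$. We obtain the following consequences.

\begin{corollary}\label{cor}
If $G$ has quotient dimension at most $q$, then $\Reg=\tilde O\big(n^{(\bar q+1)/(\bar q+2)}\big)$ with $\bar q=\max\{q,d_\star\}$ and a constant depending on $C_G$. If $k=0$, then $\Reg\lesssim\log^7(n)\,\Ror(G)$ for every $G$.
\end{corollary}

\section{Regret Lower Bound}\label{sec:lower}

We now show that $d_\star$ cannot be lowered. By Corollary~\ref{cor}, the question arises only for $k>0$. We use two families of regular spaces $\mathbb M_p$, with $\mathbb M_0$ a point in both.
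\begin{itemize}
\item The \emph{Cantor group} $\F_2^{\mathbb N}$, for real $p>0$. Two sequences with longest common prefix of length $j$ are at distance $2^{-j/p}$.
\item The \emph{torus} $(\mathbb R/\mathbb Z)^p$ with the maximum metric, for integer $p$.
\end{itemize}
Both carry Haar measure. Take $\cC=\mathbb M_p$, $\cA=\mathbb M_k$ and $\cB=\{0,1\}\times\mathbb M_l$, and let $\Gamma$ be the group of all translations of $\cC\times\cA$.

\begin{theorem}\label{thm:lower}
Let $k>0$. On Cantor groups, let $0\le D<d_\star$. On tori, let $0\le D<\operatorname{median}\{d,p-1,d+k\}$; this median equals $d_\star$ unless $d<p\le d+k$. Then there is $\gamma>0$ with the following property. For all large $n$ and every strategy, some instance with uniform contexts and some hidden group $G$ satisfies Assumptions \ref{as:lip}--\ref{as:inv} and
\[
\Reg\ge n^\gamma\Big(\Ror(G)+n^{\frac{D+1}{D+2}}\Big).
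\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We compare a fully symmetric instance with one whose group is the kernel of a random linear map over a finite field. In the second instance, a few orbits have slightly higher or lower rewards. A strategy with small regret on the first instance explores little. Whichever contexts and arms it chooses, the random map spreads its samples so evenly over the orbits that the two instances cannot be told apart.

\section{Conclusion}\label{sec:conclusion}

We have shown that one algorithm can exploit every symmetry of a Lipschitz bandit at the known-group rate, down to the dimension $d_\star$, and that this dimension is optimal. Without contexts, $d_\star=d$, which explains why \cite{TT22} needs the group to be known. With contexts, a whole range of symmetries can be exploited without being given.

Three limitations remain. Our result is statistical: the list $\cL$ has size $n^{O(\log n)}$, and we do not claim that the algorithm is efficient. We assume that the context density is invariant, and the energy test relies on this. Finally, on tori with $d<p\le d+k$, our bounds only place the threshold between $p-1$ and $p$.

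\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Properties of the Group Action}\label{app:group}

\subsection{Proof of Lemma~\ref{lem:net}}

Put $r=n^{-2}$. Let $G$ be a closed subgroup with Haar probability measure $\mu$, and let $U_0$ be the ball of radius $r/8$ around the identity in $G$. By the covering assumption, $n^{O(1)}$ translates of $U_0$ cover $G$. Hence $\mu(U_0)\ge n^{-O(1)}$.

For any Borel set $U\subseteq G$, the average of $\mu(U^c\cap gU^c)$ over $g\in G$ equals $\mu(U^c)^2$. So we can choose $g_1,g_2,\ldots\in G$ such that the sets $U_j=U_{j-1}\cup g_jU_{j-1}$ satisfy
\[
\mu(U_j^c)\le(1-\mu(U_0))^{2^j}.
\]
For some $J=O(\log n)$ that does not depend on $G$, the right-hand side is smaller than $\mu(U_0)$. Every translate $gU_0$ then meets $U_J$. It follows that every $g\in G$ is within $r/4$ of a product $g_J^{i_J}\cdots g_1^{i_1}$ with exponents in $\{0,1\}$.

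Round each $g_j$ to a fixed $r/(4J)$-net of $\Gamma$. By bi-invariance, each product moves by at most $r/4$. Thus $G$ is within Hausdorff distance $r/2$ of the set of rounded products. There are $n^{O(\log n)}$ such sets. For each of them, put into $\cL$ one closed subgroup within distance $r/2$ of it, if there is one.\qed

\subsection{Proof of Lemma~\ref{lem:hs}}

Define the $H$-invariant functions
\[
\omega(z)=\int\one_E(hz)\,dh,\qquad \theta(z)=\int\one\{\dist(hz,z)\le2\eps\}\,dh .
\]
The operator $\Pi_{H,E}K$ has the kernel
\[
\kappa_H(z,z')=\frac{\one_E(z)}{\omega(z)}\int\one_E(hz)\,\kappa(hz,z')\,dh ,
\]
which is a probability density in $z'$ for almost every $z\in E$. If $h_0z$ and $hz$ are both within $\eps$ of $z'$, then $\dist(h_0^{-1}hz,z)\le2\eps$. So \eqref{eq:kernel} gives $\kappa_H(z,z')\lesssim\eps^{-p-k}\theta(z)/\omega(z)$. The squared $L^2$ norm of a probability density is at most its supremum. Hence
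\[
\|\Pi_{H,E}K\|_{\mathrm{HS}}^2\lesssim\eps^{-p-k}\int\one_E\,\frac\theta\omega\,d\lambda\le\eps^{-p-k}\int\theta\,d\lambda .
\]
In the last step we replaced $\one_E$ by its orbit average $\omega$, which is allowed because $\theta/\omega$ is invariant.

Let $z_1,\dots,z_N$ be the centers in the definition of $N=N_\eps(H)$. The orbit of any $z$ has a point $\tilde z$ within $\eps$ of some $z_i$, and then
\[
\theta(z)=\theta(\tilde z)\le\int\one\{h\tilde z\in\Ball(z_i,3\eps)\}\,dh=\int\one\{hz\in\Ball(z_i,3\eps)\}\,dh .
\]
Summing over $i$ and integrating over $z$ gives $\int\theta\,d\lambda\le\sum_i\lambda(\Ball(z_i,3\eps))\lesssim N\eps^{p+k}$.\qed

\section{Regret Upper Bound of \Alg{}}\label{app:upper}

We may assume that $n$ exceeds a constant. We let the algorithm run beyond round $n$, and count only the regret of the first $n$ rounds.

\subsection{Proof of Lemma~\ref{lem:layer}}

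Condition on the past, so that $\cU$ and the regions $E_b$ are fixed. We begin with three facts.

First, $\eps\ge\beta\ge n^{-1/(d_\star+2)}$ implies $m\le n$, $\eps\ge n^{-1/2}$ and
\begin{equation}\label{eq:budget}
\eps^{-d_\star}\le n\beta^2 .
\end{equation}

Second, $u_b$ is $G$-invariant and $O(1/\eps)$-Lipschitz, and every element of $H_*$ is within $n^{-2}$ of an element of $G$. Therefore
\begin{equation}\label{eq:true}
|\Pi_{H_*,b}u_b-u_b|\le Cn^{-2}/\eps\le1/n\qquad\text{almost everywhere on }E_b .
\end{equation}

Third, consider $L$ independent copies of a variable with variance at most $\sigma^2$. By the inequalities of Chebyshev and Hoeffding, their median is within $2\sigma$ of the mean with probability at least $1-e^{-L/8}$. The proof involves at most $n^{O(1)}|\cL|^2$ events, each of which fails with probability at most $e^{-L/8}$. By Lemma~\ref{lem:net} and the choice of $L$, they all hold with probability at least $1-n^{-2}$. We assume that they do.

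\paragraph{First step: the fit.}
Put $\bar u_H(e)=[\Pi_{H,b}u_b]_e$, where $b=b(e)$. By \eqref{eq:probe}, the variable $[\Pi_{H,b}\hat u_b]_e$ has mean $\bar u_H(e)$ and variance at most $V_H(e)$. Hence
\begin{equation}\label{eq:fit}
|\hat u_H(e)-\bar u_H(e)|\le\eps\qquad\text{whenever $H$ resolves $e$.}
\end{equation}
Within one block, the functions $\one_{Z_e}/\sqrt{\lambda(Z_e)}$ are orthonormal. Moreover, $\lambda(Z_e)\asymp1/(PA)$ and $w\asymp A/s$. So Lemma~\ref{lem:hs} gives
\[
\sum_{e\in\cU}V_H(e)\lesssim\frac{sP}m\sum_b\|K^*\Pi_{H,b}\|_{\mathrm{HS}}^2\lesssim\frac{sP}m\,BN_\eps(H).
\]
For affordable $H$, this is $O(sP\beta\eps)$. Thus $O(sP\beta/\eps)$ boxes are unresolved, which proves (i).

\paragraph{Second step: the spot test.}
Here $d_\star=\max\{p,d\}$, so \eqref{eq:budget} gives $P\lesssim n\beta^2$ and $AB\lesssim n\beta^2$. It follows that
\[
rP\le P+AB\eps/\beta\lesssim n\beta\eps\le m\eps^2 .
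\]
For a drawn box $e$, by \eqref{eq:probe}, the variable $[\hat u_{b(e)}]_e$ has mean $\bar u(e)$ and variance $O(rP/m)=O(\eps^2)$. For large $C_2$, we get $|\tilde u(e)-\bar u(e)|\le(C_2-2)\eps$.

By \eqref{eq:true} and \eqref{eq:fit}, the estimates of $H_*$ on its resolved boxes have error at most $2\eps$. So $H_*$ is not rejected.

Now condition on the fit, and fix $H$. Call a resolved box \emph{wrong} if $|\hat u_H(e)-\bar u(e)|>2C_2\eps$. Drawing a wrong box causes $H$ to be rejected. If wrong boxes lie above at least $P\beta/\eps$ context cells, then all $L$ repetitions miss them with probability at most
\[
\big(1-1/(AB)\big)^{LrP\beta/\eps}\le e^{-L}.
\]
Since $\beta\le\eps_*$, this proves (iii).

\paragraph{Third step: the energy test in one block.}
Define $\cE_b(H)=\|\one_{E_b}u_b-\Pi_{H,b}u_b\|^2$. Fix $\cJ$, $b\in\cJ$ and $H,H'\in\cL$. Put
\[
M=\Pi_{H',b}-\Pi_{H,b},\qquad \nu=|\cJ|/m,\qquad N=N_\eps(H)+N_\eps(H').
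\]
Let $\xi=\hat u_b-\E\hat u_b$, and define $\xi'$ in the same way. Since $M=\one_{E_b}M\one_{E_b}$ is self-adjoint,
\[
\langle\hat u_b,M\hat u_b'\rangle=\langle u_b,Mu_b\rangle+\langle Mu_b,\xi+\xi'\rangle+\langle\xi,M\xi'\rangle .
\]
By Pythagoras, the first term equals $\cE_b(H)-\cE_b(H')$. The other two terms have mean zero. Because $\|Mu_b\|^2\le2\cE_b(H)+2\cE_b(H')$, the second has variance $O(\nu(\cE_b(H)+\cE_b(H')))$. For the third, apply \eqref{eq:probe} to $\xi$ given $\xi'$, and then to $\xi'$ along an orthonormal basis. With Lemma~\ref{lem:hs}, this gives
\[
\E\langle\xi,M\xi'\rangle^2\le C_0\nu\,\E\|K^*M\xi'\|^2\le C_0^2\nu^2\|K^*MK\|_{\mathrm{HS}}^2\lesssim\nu^2N .
\]
The median bound, the AM--GM inequality and $N\ge1$ now yield
\begin{equation}\label{eq:energy}
\big|T_b(H,H')-\cE_b(H)+\cE_b(H')\big|\le\tfrac12\big(\cE_b(H)+\cE_b(H')\big)+C\nu\sqrt N .
\end{equation}
By \eqref{eq:true}, we have $\cE_b(H_*)\le\nu$. Taking $H=H_*$ in \eqref{eq:energy} gives $T_b(H_*,H')\le(C+2)\nu\sqrt N$. This proves (ii) when $C_3\ge C+2$.

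For (iii), suppose $\beta\le\eps_*\le\eps$, and let $H$ be affordable and unrejected. Both $B$ and $N_\eps$ are nonincreasing in $\eps$. So $N_\eps(H)$ and $N_\eps(H_*)$ are at most $n\eps_*^2/B$. Taking $H'=H_*$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:block}
\cE_b(H)\lesssim\frac{|\cJ|}m\,\eps_*\sqrt{n/B}\qquad\text{for every drawn $\cJ$ and every $b\in\cJ$.}
\end{equation}

\paragraph{Fourth step: summing over blocks.}
For each $H$, order the numbers $\cE_b(H)$ as $\cE_{(1)}\ge\dots\ge\cE_{(B)}$. This order is fixed before the draws. The $L$ sets drawn at level $j$ all miss the first $2^j$ blocks with probability at most $e^{-L}$. So, for affordable unrejected $H$, \eqref{eq:block} gives $2^j\cE_{(2^j)}\lesssim\eps_*\sqrt{nB}/m$. Hence
\[
\sum_b\cE_b(H)\le\sum_{j:\,2^j\le B}2^j\cE_{(2^j)}\lesssim\frac{\eps_*\sqrt{nB}}m\log n .
\]
By Jensen's inequality, $\sum_{e\in\cU}\lambda(Z_e)|\bar u_H(e)-\bar u(e)|^2\le\sum_b\cE_b(H)$. Up to a constant, the number of boxes with $|\bar u_H(e)-\bar u(e)|>\eps$ is therefore at most
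\[
\frac{PA}{\eps^2}\cdot\frac{\eps_*\sqrt{nB}}m\log n\le P\,\frac{\eps_*}\eps\,\sqrt{\frac{A^2B}{n\beta^2}}\,\log n .
\]
In this regime $A^2B\asymp\eps^{-(d+k)}=\eps^{-d_\star}$, so the square root is $O(1)$ by \eqref{eq:budget}. By \eqref{eq:fit}, all other resolved boxes have error at most $2\eps$. This proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{First step: the guesses.}
Say that a layer \emph{fails} if the conclusion of Lemma~\ref{lem:layer} does not hold. When $\beta=\eps_*$, the group $H_*$ is affordable at every scale $\eps\ge\beta$. So $\beta\le\eps_*$ until the first failure, and there are $O(\log^3n)$ layers up to that point. Rounds after a failed layer therefore contribute $O(n\cdot n^{-2}\log^3n)=O(1)$ to the regret. From now on, we consider rounds before which no completed layer has failed.

\paragraph{Second step: elimination.}
Fix a guess $\beta$. At the start of each layer, at most $s$ boxes of $\cU$ lie above each context cell. After the layer with $s=1$, the set $\cU$ is empty.

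Call a context cell at a completed scale $\eps$ \emph{bad} if it was abandoned, or if some box above it has $|\mathrm{val}(e)-\bar u(e)|>2C_2\eps$. Each scale has $O(\log n)$ layers. By Lemma~\ref{lem:layer}, the bad cells at scale $\eps$ have total measure
\begin{equation}\label{eq:bad}
O\big((\eps_*/\eps)\log^2n\big).
\end{equation}
For $\eps<\eps_*$, this bound is trivial.

For a box $e$ above the context cell $I$, the number $\rho_I=[K\rho]_e$ depends only on $I$, because $\kappa$ is a product kernel. It lies in $[C_0^{-1},C_0]$. By Assumption~\ref{as:lip},
\[
|\bar u(e)-\rho_If(c,x)|\le2C_0\eps\qquad\text{for all }(c,x)\in e .
\]
If $I$ is not bad, it follows that $|\mathrm{val}(e)-\rho_If(c,x)|\le2(C_0+C_2)\eps$. Suppose also that all optimal pairs $(c,x)$ with $c\in I$ are active. Then they survive the elimination, and every surviving pair above $I$ has $\Delta(c,x)\le8C_0(C_0+C_2)\eps$. By induction, this applies whenever neither $I$ nor a coarser cell containing it is bad.

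\paragraph{Third step: regret in one round.}
While scale $\eps$ is being processed, let $g(I)$ be the supremum of $\Delta$ over the active pairs above the cell $I$. If no coarser cell containing $I$ is bad, then $g(I)\lesssim\eps$. Otherwise, let $\eps'$ be the coarsest scale at which such a cell is bad. Since the active set only shrinks, $g(I)\lesssim\eps'$. By \eqref{eq:bad},
\[
\sum_I\lambda(I)g(I)\lesssim\eps+\sum_{\eps'>\eps}\eps'\,\frac{\eps_*}{\eps'}\log^2n\lesssim\eps+\eps_*\log^3n .
\]
Every pair played in a probe is within distance $\eps$ of an active pair, and $\Delta$ is $2$-Lipschitz. The context falls within distance $\eps$ of $I$ with probability $O(\lambda(I))$. So the expected regret of the round, given the past, is $O(\eps+\eps_*\log^3n)$. The same bound holds after the last scale, with $\eps=\beta$.

\paragraph{Fourth step: summation.}
A layer uses $O(L^2\log n)$ probes. Scale $\eps$ therefore lasts $O(m\log^6n)$ rounds, and $m\eps\le2n\beta$. Summing over the $O(\log n)$ scales and over the dyadic guesses $\beta\le\eps_*$, we obtain
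\[
\Reg\lesssim n\eps_*\log^7n .
\]
It remains to bound $\eps_*$. Fix any real $\eps\in(0,1]$ and put
\[
y=\max\Big\{2\eps,\ \beta_0,\ C\sqrt{\eps^{-l}N_\eps(G)/n}\Big\}.
\]
Every dyadic $\eps'\ge y$ satisfies $\eps'\ge\eps+n^{-2}$, and so $N_{\eps'}(H_*)\le N_\eps(G)$. There are $O(\eps^{-l})$ blocks at scale $\eps'$. For large $C$, the scale $\eps'$ thus meets the condition that defines $\eps_*$. Hence $\eps_*\le2y$, which is also true if $y>1$. Taking the infimum over $\eps$ gives $n\eps_*\lesssim\Ror(G)+n^{(d_\star+1)/(d_\star+2)}$.\qed

\section{Regret Lower Bound for Hidden Symmetry}\label{app:lower}

\subsection{Maximum load of a random linear map}

We use the following theorem of Ellenberg, Oberlin and Tao \cite{EOT10}. Let $\F$ be a finite field and $g:\F^j\to[0,\infty)$. For a direction $\omega$, let $g^*(\omega)$ be the largest sum of $g$ along a line with that direction. If $\omega$ is uniformly random, then
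\begin{equation}\label{eq:kakeya}
\E\,g^*(\omega)^j\le C(j)\sum_yg(y)^j,
\end{equation}
where $C(j)$ depends only on $j$.

\begin{lemma}\label{lem:hash}
Let $U,V$ be finite vector spaces over $\F$, with $|V|=Q$. Give the points of $U$ nonnegative weights, each at most $\mu$, with total at most $S$. Let $W:U\to V$ be a uniformly random linear map. Let $\pi$ be the probability that some fiber of $W$ has weight at least $m$.
\begin{enumerate}
\item[(i)] If $\F=\F_2$ and $j\ge1$ is an integer with $2^j\mu\le m$, then $\pi\le Q\,(2S/(Qm))^j$.
\item[(ii)] If $V=\F^r$ and $m\le|\F|\mu$, then $\pi\le C'(r)\,\mu^rS/m^{r+1}$, where $C'(r)$ depends only on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give each ordered $j$-tuple the product of the weights of its points. The span of fewer than $j$ points has weight at most $m/2$. So a fiber of weight at least $m$ contains linearly independent $j$-tuples of total weight at least $(m/2)^j$. A linearly independent tuple lies in a single fiber with probability $Q^{1-j}$, and all tuples together have weight at most $S^j$. Markov's inequality gives the claim.

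(ii) Write $W=\phi W'$, where $W':U\to\F^{r+1}$ is a uniform linear map and $\phi:\F^{r+1}\to\F^r$ is an independent uniform linear surjection. Let $g(y)$ be the minimum of $8\mu$ and the weight of $W'^{-1}(y)$. Then $\sum_yg(y)^{r+1}\le(8\mu)^rS$.

Condition on $\phi$ and $W$, and suppose that $W^{-1}(v)$ has weight at least $m$. Lower the weights in this fiber so that their total is exactly $m$. The map $W'$ sends the fiber into the line $\phi^{-1}(v)$, and the position on this line is given by a uniform linear functional. Two distinct points collide with probability $1/|\F|$. The weights $\nu_y$ received by the points of the line thus satisfy
\[
\E\sum_y\nu_y^2\le\mu m+m^2/|\F|\le2\mu m .
\]
With probability at least $1/2$, this sum is at most $4\mu m$. In that case
\[
g^*(\ker\phi)\ge\sum_y\min\{\nu_y,8\mu\}\ge m-\sum_y\frac{\nu_y^2}{8\mu}\ge\frac m2 .
\]
So $\pi\le2\Pr\{g^*(\ker\phi)\ge m/2\}$. Given $W'$, the direction $\ker\phi$ is uniform. The claim follows from \eqref{eq:kakeya} with $j=r+1$ and Markov's inequality.
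\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, constants may also depend on $D$.

\paragraph{First step: parameters.}
If $p\le d$, put $q=d$. If $p>d$, put $q=\min\{p-1,d+k\}$ on tori, and choose $q\in(\max\{D,d\},d_\star)$ on Cantor groups. In every case $q>\max\{D,l\}$ and $d\le q\le d+k$. When $p>d$, we also have $q<p$.

Fix a small $\eta>0$. Choose $\sigma\asymp n^{-1/(q+2+\eta)}$, with $1/\sigma$ prime in the case of tori, and put $\Lambda=\sigma^{-\eta}$. Divide each torus into cubes of side $\sigma$. Divide the Cantor group $\mathbb M_p$ according to the first $\lfloor p\log_2(1/\sigma)\rfloor$ digits, and do likewise for $\mathbb M_k$ and $\mathbb M_l$. Distinct Cantor cells are at distance at least $\sigma$.

Let $P,A,B$ be the numbers of cells of $\mathbb M_p,\mathbb M_k,\mathbb M_l$. The cells of $\cZ$ are indexed by a vector space $U=U_{\cC}\times U_{\cA}$, over $\F_{1/\sigma}$ for tori and over $\F_2$ for Cantor groups. This space is also a finite subgroup of $\Gamma$, which permutes the cells by addition. Let $V$ be a vector space over the same field with $Q\asymp\sigma^{-(q-l)}$ elements; on tori, take $V=\F_{1/\sigma}^{q-l}$. Put
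\[
m=\lceil\sigma^{-2}\rceil,\qquad S=Qm\Lambda^{-2k-1},\qquad \delta=\alpha\sigma ,
\]
where $\alpha\in(0,1/4]$ is a small constant chosen below. We have
\[
A\lesssim Q\lesssim A^2,\qquad n\asymp\Lambda BQm,\qquad S=o(n).
\]

Suppose that the $G$-translates of $O(Q)$ cells cover $\cZ$. Then $N_{t\sigma}(G)\lesssim Qt^{-p-k}$ for $t\le1$. Taking $\eps=t\sigma$ with $t=\Lambda^{-1/(p+d+2)}$ in \eqref{eq:oracle} gives
\begin{equation}\label{eq:altoracle}
\Ror(G)\lesssim n\sigma\big(t+\Lambda^{-1/2}t^{-(p+d)/2}\big)\lesssim n\sigma\Lambda^{-1/(p+d+2)} .
\end{equation}

\paragraph{Second step: the symmetric instance.}
All rewards are Bernoulli. Call an arm \emph{safe} if $b\in\{0\}\times\mathbb M_l$, and call the $B$ cells of $\{1\}\times\mathbb M_l$ \emph{blocks}. Let $f_0=\frac12+\frac\delta2$ on safe arms and $f_0=\frac12$ elsewhere. This instance is $\Gamma$-invariant, and $\Ror(\Gamma)\lesssim n^{(l+1)/(l+2)}$.

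Suppose that the regret on $f_0$ is at least
\[
\sigma BS/\Lambda\asymp n\sigma\Lambda^{-2k-3}.
\]
As $\eta\to0$, the exponent of $n$ in this expression tends to $(q+1)/(q+2)$. Since $q>\max\{D,l\}$, the theorem then holds with $G=\Gamma$ for small $\eta$. We may therefore assume the opposite, which implies
\begin{equation}\label{eq:few}
\E_{f_0}[\text{number of unsafe plays}]=o(BS).
\end{equation}
We will find an instance with regret $\gtrsim n\sigma$ whose group satisfies \eqref{eq:altoracle}. Since $q>D$, this proves the theorem.

\paragraph{Third step: the case $p\le d$.}
This case is the usual needle argument \cite{LC18,Hadiji19}. Here $Q\asymp A$. By \eqref{eq:few}, one of the $AB$ unsafe arm cells is played $o(\sigma^{-2})$ times in expectation under $f_0$. On this cell, add to $f_0$ a $1$-Lipschitz bump of height $\delta$ that does not depend on the context. The new instance is invariant under all translations of $\cC$, so \eqref{eq:altoracle} applies.

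The Kullback--Leibler divergence from the law of the history under $f_0$ to its law under the new instance is $o(1)$. By the inequalities of Markov and Pinsker, in the new instance the cell is played at most $n/2$ times with probability $1-o(1)$. Every other play loses at least $\delta/2$. So the regret is $\gtrsim n\sigma$.

\paragraph{Fourth step: random instances for $p>d$.}
Draw the following independently: a uniform block $b^*$, a uniform linear map $W:U\to V$, and values $(\theta_v)_{v\in V}$ with
\[
\Pr\{\theta_v=1\}=\Pr\{\theta_v=-1\}=\frac1{2A},\qquad \Pr\{\theta_v=0\}=1-\frac1A .
\]
On the product of the cell $u\in U$ and the block $b^*$, let
\[
f=\tfrac12+\delta\,\theta_{Wu}\,\psi ,
\]
and let $f=f_0$ outside the block $b^*$. On Cantor groups, $\psi=1$. On tori, $\psi$ is the minimum of $1$ and $4/\sigma$ times the distance to the boundary of the product cube. In both cases $f$ is $1$-Lipschitz. It is invariant under the finite group $G=\ker W$, which has index at most $Q$ in $U$. So \eqref{eq:altoracle} applies.

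Call round $t$ \emph{profitable} if $\max_xf(c_t,x)=\frac12+\delta$. The kernel of $W$ on $U_{\cA}$ has expected size at most $1+A/Q=O(1)$. So, with probability at least $1/2$, the cells above any given context cell have $\gtrsim A$ distinct images under $W$. One of these images then has $\theta_v=1$ with probability bounded below by a constant. On tori, we also need $c_t$ to lie in the middle half of its cube in each coordinate, which has probability $2^{-p}$. Hence each round is profitable with probability at least some constant $\alpha_1>0$ that does not depend on $\alpha$.

\paragraph{Fifth step: no orbit is sampled often.}
Give each $u\in U$ a weight equal to the number of plays in cell $u$ and block $b^*$. Let $\Omega$ be the event that the total weight is at most $S$ and every fiber of $W$ has weight less than $m$. We claim that $\Pr(\Omega)=1-o(1)$ when the rewards follow $f_0$.

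In that case, $b^*$ and $W$ are independent of the history. By \eqref{eq:few}, the total weight is at most $S$ with probability $1-o(1)$. By a Chernoff bound, with probability $1-o(1)$ each context cell occurs at most
\[
C(n/P+\log n)\lesssim\Lambda\sigma^{p-q-2}+\log n
\]
times. This also bounds each weight. Condition on $b^*$ and on a history with both properties.

On Cantor groups, take $\eta<p-q$, so that each weight is $o(m)$. For any fixed $j$ and large $n$, Lemma~\ref{lem:hash}(i) gives $\pi\le Q(2/\Lambda)^j$. This is $o(1)$ when $j$ is a large enough constant.

On tori, $p-q\ge1$, so we can take $\mu=C\Lambda/\sigma$. Then $m=\sigma^{-2}\le\mu/\sigma$. With $r=q-l\le2k$, Lemma~\ref{lem:hash}(ii) gives
\[
\pi\lesssim\Lambda^rS/(Qm)\le1/\Lambda .
\]
This proves the claim.

\paragraph{Sixth step: change of measure.}
Generate the rewards as follows. Each $v\in V$ has a stack of independent coins with mean $\frac12+\delta\theta_v$. A play in cell $u$ and block $b^*$ takes the next coin from stack $Wu$. The reward is this coin with probability $\psi$, and a fresh fair coin otherwise. The instance $f_0$ corresponds to all stacks being fair.

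The event $\Omega$ is determined by the first $m$ coins of each stack, together with independent randomness that has the same law in both models. Let $\chi^2$ be the chi-squared divergence of the law of these $Qm$ coins, averaged over $\theta$, from the fair law. If $\theta_v'$ is an independent copy of $\theta_v$, then
\[
1+\chi^2=\big(\E(1+4\delta^2\theta_v\theta_v')^m\big)^Q\le\exp\Big(\frac Q{A^2}\big(\cosh(4\delta^2m)-1\big)\Big).
\]
We have $Q\lesssim A^2$ and $4\delta^2m\le8\alpha^2$. So for small $\alpha$, the total variation distance between the two laws is at most $\alpha_1/4$. For large $n$, the event $\Omega$ therefore has probability at least $1-\alpha_1/2$ under the random instance.

On $\Omega$, at most $S$ plays fall in the block $b^*$. Any other play in a profitable round loses at least $\delta/2$. The regret, averaged over the random instance, is thus at least
\[
\frac\delta2\Big(\frac{\alpha_1n}2-S\Big)\gtrsim n\sigma .
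\]
Some realization of $(b^*,W,\theta)$ has at least this regret.\qed

\section{Examples of Hidden Symmetry}

In these examples, contexts are uniform and $\Gamma$ is the full group of isometries of product form.

\begin{example}[Hidden directions]
Let $\cC$ be a $p$-dimensional sphere, let $\cA$ be a point, and let $\cB=[0,1]^d$. Suppose that the reward depends on the context only through its projection on an unknown subspace of unknown dimension $r\le p$. The isometries that fix this subspace pointwise form the hidden group. An $r$-dimensional great sphere containing the unit sphere of the subspace meets every orbit, so $N_\eps(G)\lesssim\eps^{-r}$. Since $k=0$, \Alg{} has regret $\tilde O(n^{(r+d+1)/(r+d+2)})$ for all $r$ at once.
\end{example}

\begin{example}[Choosing a heading]
Let the arm be a point on a circle that a symmetry may rotate, so that $d=k=1$, and let $p\ge2$. Then $d_\star=2$. For every $q\ge2$, hidden groups of quotient dimension at most $q$ give regret $\tilde O(n^{(q+1)/(q+2)})$, however large $p$ is.
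\end{example}

\begin{example}[Large finite groups]
On tori, let $G$ be a finite group of translations whose elements are at least $\eps=(n|G|)^{-1/(p+d+2)}$ apart. Comparing volumes gives $N_\eps(G)\lesssim\eps^{-p-k}/|G|$. Hence
\[
\Ror(G)\lesssim|G|^{-\frac1{p+d+2}}\,n^{\frac{p+d+1}{p+d+2}},
\]
which is the contextual form of the bound in \cite{TT22}. By Theorem~\ref{thm:upper}, \Alg{} attains this bound up to logarithms, without knowing $G$, whenever $|G|\le n^{(p+d-d_\star)/(d_\star+2)}$. The last exponent is positive exactly when $p>0$.
\end{example}

\end{document}
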